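# Constant-Factor Guarantees for Risk-Averse Allocation Indices in Multiarmed Bandit Problem

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the multiarmed bandit problem with dynamic coherent risk measures, each arm is known to be indexable, but index policies need not be optimal. In this article, we strengthen the indexability theorem to a performance guarantee. For every number of arms, every discount factor, and all coherent one-step risk measures, playing an arm of highest risk-averse retirement index earns at least one half of the optimal risk-adjusted reward. Using the same indices with one threshold per arm raises the guarantee to $1-1/e$. Both bounds hold against a Lagrangian relaxation. For mean-semideviation and mean-average value-at-risk, at every positive level of risk-aversion, $1-1/e$ is the exact worst-case ratio of the best threshold policy to the optimum, and of the optimum to the relaxation. For these measures, the worst-case ratio of the highest-index policy is at most $1-e^{-\gamma}/2\approx0.719$, where $\gamma$ is Euler's constant.**

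***Index Terms*—Approximation guarantee, coherent risk measures, Gittins index, Lagrangian relaxation, multiarmed bandit (MAB).**

## I. Introduction

In the multiarmed bandit (MAB) problem, a decision-maker controls several Markov chains, called arms. At each step, one arm is played, pays a reward, and moves, while the others stay where they are. For the expected discounted reward, Gittins [1] shows that it is optimal to play an arm of highest index, where the index of a state is computed from its own arm alone. Whittle [2] derives the index from a retirement option, and Weber [3] interprets it as a fair charge for playing. In [4], the charge becomes the multiplier of a Lagrangian relaxation.

Risk-aversion enters this model in [5] through utility functions. Malekipirbazari and Çavuş [6] use instead the dynamic coherent risk measures of [7]. Their main theorem states that each arm is indexable with a ratio-type *risk-averse allocation index* (RAI). That theorem concerns one arm at a time. The policy for the whole problem is assessed numerically, and the analysis of its regret is left open. In [8], the same authors study an index based on the retirement option.

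By duality, this problem is also a robust bandit problem, in which nature picks each transition law after seeing the states of all arms. Caro and Das Gupta [9] show that robust arms are indexable, that the index policy can be suboptimal, and that a Lagrangian relaxation is available. Kim and Lim [10] obtain instance-dependent performance bounds when nature pays an entropy penalty. Cohen and Treetanthiploet [11] prove optimality of the robust index under a relaxed notion of optimality. The obstacle in these models is that nature's response makes the arms dependent. Constant-factor guarantees against Lagrangian relaxations are known for several risk-neutral bandit problems [12], [13], but their proofs rely on linearity of expectation.

Our article extends the indexability theorem of [6] to a statement about the original problem with all of its arms. We prove the following:

1) every highest-index policy for the retirement index earns at least $1/2$ of the Lagrangian bound, and hence of the optimum (Theorem IV.1);

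2) a threshold policy built on the same indices earns at least $1-1/e$ of this bound (Theorem V.1);

3) the constant $1-1/e$ is sharp, and the constant $1/2$ cannot be raised above $1-e^{-\gamma}/2$ (Theorem VI.1);

4) the choice of index matters, since the ratio formula of [6] admits no positive guarantee (Proposition VI.1).

To the best of our knowledge, these are the first constant-factor guarantees for index policies under general dynamic coherent risk measures.

## II. Problem Description and Preliminaries

We use the model of [6], written in terms of rewards.

1) Arm $i\in\mathcal K=\{1,\dots,K\}$ is a Markov chain on a finite set $\mathcal X^i$. These sets are disjoint, and $\mathcal X=\prod_i\mathcal X^i$.
2) Playing an arm in state $z$ yields a reward $r(z)\ge0$, that is, a cost $-r(z)$. Only the played arm moves. The discount factor is $\beta\in(0,1)$.
3) For $x\in\mathcal X$ and $z\in\mathcal X^i$, the state $x[z]$ is obtained from $x$ by replacing $x^i$ with $z$.
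4) A stationary policy is a map $\pi:\mathcal X\to\mathcal K$.

If $Z_t$ is the cost incurred at step $t$, the risk of $\pi$ from the initial state $x_1$ is
$$R^\pi(x_1)=\lim_{T\to\infty}\Big[Z_1+\rho_1\big(\beta Z_2+\dots+\rho_{T-1}(\beta^{T-1}Z_T)\cdots\big)\Big].$$
The one-step risk measures $\rho_t$ are Markov and time-homogeneous. That is, if arm $i$ is played in state $z$, then $\rho_t(-v(x^i_{t+1}))=-\sigma_z(v)$, where $\sigma_z:\mathbb R^{\mathcal X^i}\to\mathbb R$ satisfies:

A1) $\sigma_z$ is concave;

A2) $\sigma_z(v)\le\sigma_z(w)$ whenever $v\le w$;

A3) $\sigma_z(v+c)=\sigma_z(v)+c$ for $c\in\mathbb R$;

A4) $\sigma_z(cv)=c\,\sigma_z(v)$ for $c\ge0$.

The mapping $\sigma_z$ may differ from state to state. With $\mathbb E$ denoting expectation under the transition law from $z$, the two examples in [6] are first-order mean-semideviation,
$$\sigma_z(v)=\mathbb Ev-\kappa\,\mathbb E(\mathbb Ev-v)_+,\qquad\kappa\in[0,1],\tag{1}$$
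and mean-average value-at-risk (mean-AVaR),
$$\sigma_z(v)=\lambda\,\mathbb Ev+(1-\lambda)\max_{\eta\in\mathbb R}\Big\{\eta-\frac{\mathbb E(\eta-v)_+}{1-\alpha}\Big\},\tag{2}$$
where $\lambda\in[0,1]$ and $\alpha\in(0,1)$.

We work with the normalized risk-adjusted reward $J^\pi=-(1-\beta)R^\pi$ and its optimal value $V$. Define
$$A_zv=(1-\beta)r(z)+\beta\sigma_z(v),\qquad (T_iW)(x)=A_{x^i}W(x[\cdot]).$$
By [7], $J^\pi$ is the unique fixed point of $(T^\pi W)(x)=(T_{\pi(x)}W)(x)$, and $V$ is the unique fixed point of $T=\max_iT_i$. Moreover, $V=\max_\pi J^\pi$.

Two elementary facts are used repeatedly. First, $T$ and $T^\pi$ are monotone contractions. For any such operator, iteration gives the *comparison principle*: a function that lies below (above) its image lies below (above) the fixed point. Second, $A_z$ is monotone, concave, and continuous, and $A_z(v+c)=A_zv+\beta c$. In particular, Jensen's inequality applies to $A_z$.

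## III. Relaxation and Decomposition

Consider a single arm together with the option to retire and receive $m\ge0$ at every later step. Its value $\phi(\cdot,m)$ is the unique solution of
$$\phi(z,m)=\max\{m,\ A_z\phi(\cdot,m)\}.\tag{3}$$
The *surplus* $u(z,m)=\phi(z,m)-m$ then solves
$$u(z,m)=\max\{0,D(z,m)\},\qquad D(z,m):=A_zu(\cdot,m)-(1-\beta)m.\tag{4}$$
Thus $u$ is the value of the arm when each play is charged $m$. The next two lemmas are standard (compare [4] and [9]), and we prove them for completeness.

*Lemma III.1:* The function $\phi(z,\cdot)$ is nondecreasing, and $u(z,\cdot)$ is nonnegative and nonincreasing. Both are $1$-Lipschitz.

*Proof:* Equations (3) and (4) are fixed-point equations of monotone contractions. The first operator is nondecreasing in $m$ and the second is nonincreasing in $m$, so monotonicity follows by comparison. The Lipschitz property follows from $\phi(z,m)-u(z,m)=m$. ■

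The Lagrangian bound is
$$L(x)=\min_{m\ge0}\Big\{m+\sum_{i\in\mathcal K}u(x^i,m)\Big\}.\tag{5}$$

*Lemma III.2:* $V(x)\le L(x)$ for all $x\in\mathcal X$.

*Proof:* Fix $m$ and let $W(x)=m+\sum_ju(x^j,m)$. For every $i$,
$$(T_iW)(x)=m+D(x^i,m)+\beta\sum_{j\ne i}u(x^j,m)\le W(x).$$
Hence $V\le W$ by comparison. ■

Both guarantees below use (5) only through the inequality
$$\sum_{i\in\mathcal K}u(x^i,m)\ge(L(x)-m)_+,\qquad m\ge0.\tag{6}$$

## IV. Indexability and Performance of the Indices

By Lemma III.1, $D(z,\cdot)$ is continuous, strictly decreasing, and tends to $-\infty$. Also, $D(z,r(z))=\beta\sigma_z(u(\cdot,r(z)))\ge0$.

*Definition IV.1:* The *retirement index* $\nu(z)\ge r(z)$ is the unique root of $D(z,\cdot)$. An *index policy* is a stationary policy that always plays an arm with the largest $\nu(x^i)$. Ties may be broken arbitrarily.

*Remark:* This is the calibration used in [8] and [9]. Both $\nu$ and the RAI of [6] reduce to the Gittins index in the risk-neutral case. They differ in general, as shown in Section VI.

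From (4), we obtain
$$u(z,m)=D(z,m)\ \text{ for }m\le\nu(z),\qquad u(z,m)=0\ \text{ for }m\ge\nu(z).\tag{7}$$

In the risk-neutral case, $\phi(z,\cdot)$ is convex, so it equals $m\mapsto\mathbb E\max\{\xi,m\}$ for some random variable $\xi$. Whittle's formula [2] then says that the optimal value is the expected maximum of independent such variables, one for each arm. Surrogate variables of this kind are also used to combine single-arm approximations in risk-neutral selection problems [16].

Under risk-aversion, $\phi(z,\cdot)$ need not be convex. We restore convexity by averaging the surplus over charges. Since the weights are positive, this averaging is compatible with Jensen's inequality for $A_z$. For $y\ge0$, let
$$\bar u(z,y)=\int_0^1u(z,y/s)\,ds,\qquad\psi(z,y)=\max\{u(z,0),\ y+\bar u(z,y)\}.$$
By Lemma III.1 and (7), we can write $u(z,m)=\int_m^\infty f_z(b)\,db$, where $0\le f_z\le1$ and $f_z$ vanishes beyond $\nu(z)$. Put $p_z(a)=\int_a^\infty f_z(b)\,b^{-1}db$ for $a>0$. Fubini's theorem gives
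$$\bar u(z,y)=\int_0^\infty f_z(b)\Big(1-\frac yb\Big)_+db=\int_y^\infty p_z(a)\,da.\tag{8}$$

*Lemma IV.1:* For each state $z$, there is a random variable $\xi_z$ with values in $[0,\nu(z)]$ such that $\psi(z,y)=\mathbb E\max\{\xi_z,y\}$ for all $y\ge0$.

*Proof:* By (8), $\psi(z,\cdot)$ is continuous and convex. It takes its minimum value $u(z,0)$ at $y=0$, so it is nondecreasing. Moreover,
$$u(z,0)=\phi(z,0)\le\phi(z,\nu(z))=\nu(z).$$
Hence $\psi(z,y)=y$ for $y\ge\nu(z)$. The right derivative of $\psi(z,\cdot)$ is therefore the distribution function of a random variable $\xi_z\in[0,\nu(z)]$. The two sides of the claimed identity have the same right derivative and agree for large $y$. ■

Take these auxiliary variables to be independent, and define
$$B(x)=\mathbb E\max_{i\in\mathcal K}\xi_{x^i},\qquad Y_i=\max_{j\ne i}\xi_{x^j},$$
where an empty maximum is zero. By Lemma IV.1,
$$B(x)=\mathbb E\,\psi(x^i,Y_i)\quad\text{for every }i\in\mathcal K.\tag{9}$$
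The next lemma shows that the averaging costs at most a factor of two.

*Lemma IV.2:* $B(x)\ge L(x)/2$ for all $x\in\mathcal X$.

*Proof:* Write $L=L(x)$ and assume $L>0$, since otherwise there is nothing to prove. Let $\zeta_1,\dots,\zeta_K$ be independent nonnegative variables with $\mathbb P(\zeta_i\le a)=\exp(-p_{x^i}(a))$ for $a>0$. By (8), for $y\ge0$,
$$\mathbb E\max\{\zeta_i,y\}=y+\int_y^\infty\big(1-e^{-p_{x^i}(a)}\big)da\le y+\bar u(x^i,y)\le\mathbb E\max\{\xi_{x^i},y\}.$$
We may thus replace $\xi_{x^i}$ by $\zeta_i$, one arm at a time, without increasing the expected maximum. With $\zeta=\max_i\zeta_i$ and $p=\sum_ip_{x^i}$, this gives
$$B(x)\ge\mathbb E\zeta=\int_0^\infty\big(1-e^{-p(a)}\big)da.$$

Let $p_0(a)=(\ln(L/a))_+$. Identity (8), applied with the indicator of $[0,L]$ in place of $f_z$, reads $\int_0^1(L-y/s)_+ds=\int_y^\infty p_0(a)\,da$. Therefore (6) implies
$$\int_y^\infty(p-p_0)\,da\ge0\quad\text{for all }y\ge0.\tag{10}$$
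Concavity of $t\mapsto1-e^{-t}$ gives
$$(1-e^{-p})-(1-e^{-p_0})\ge e^{-p}(p-p_0).$$
The functions $p$ and $p_0$ are integrable, and $e^{-p(a)}=\mathbb P(\zeta\le a)$. Hence, by (10),
$$\int_0^\infty e^{-p}(p-p_0)\,da=\mathbb E\int_\zeta^\infty(p-p_0)\,da\ge0.$$
It follows that
$$B(x)\ge\int_0^\infty(1-e^{-p_0})\,da=\int_0^L\Big(1-\frac aL\Big)da=\frac L2.\qquad■$$

The equality $u=D$ in (7) is available only for charges up to the index. For the arm being played, we therefore truncate the charges at a level $g\ge0$ and define
$$\psi^g(z,y)=\max\Big\{u(z,0),\ y+\int_0^1u\big(z,\min\{y/s,g\}\big)ds\Big\}.$$
Lemma III.1 and (7) show that
$$\psi^g(z,\cdot)\ge\psi(z,\cdot),\quad\text{with equality if }\nu(z)\le g.\tag{11}$$

*Lemma IV.3:* If $0\le y\le g\le\nu(z)$, then $\psi^g(z,y)\le A_z\psi^g(\cdot,y)$.

*Proof:* We bound the two terms of the maximum separately. By (7) and monotonicity,
$$u(z,0)=A_zu(\cdot,0)\le A_z\psi^g(\cdot,y).$$
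Next, let $m_s=\min\{y/s,g\}$. Since $y\le m_s\le\nu(z)$, (7) gives
$$u(z,m_s)\le A_zu(\cdot,m_s)-(1-\beta)y.$$
Integrating over $s$ and using Jensen's inequality, we get
$$\begin{aligned}y+\int_0^1u(z,m_s)\,ds&\le\beta y+A_z\Big(\int_0^1u(\cdot,m_s)\,ds\Big)\\&=A_z\Big(y+\int_0^1u(\cdot,m_s)\,ds\Big)\le A_z\psi^g(\cdot,y).\qquad■\end{aligned}$$

We can now state the main theorem. Its first assertion is the known indexability property, and the second is the new guarantee.

*Theorem IV.1:* Each arm is indexable: in (3), playing is optimal if and only if $m\le\nu(z)$, and retiring is optimal if and only if $m\ge\nu(z)$. Moreover, every index policy $\pi$ satisfies
$$J^\pi(x)\ge B(x)\ge\tfrac12L(x)\ge\tfrac12V(x)\qquad\text{for all }x\in\mathcal X.$$

*Proof:* The advantage of playing over retiring in (3) is $D(z,m)$. It is strictly decreasing in $m$ and vanishes at $\nu(z)$, which proves the first assertion.

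For $x\in\mathcal X$, let $i=\pi(x)$ and $g=\max_{j\ne i}\nu(x^j)$, and define
$$\Psi(x)=\mathbb E\,\psi^g(x^i,Y_i).$$
By (9) and (11), $\Psi\ge B$ on $\mathcal X$. Now fix $x$, together with its $i$, $g$, and $Y_i$. We claim that
$$\mathbb E\,\psi^g(z,Y_i)\le\Psi(x[z])\quad\text{for all }z\in\mathcal X^i.\tag{12}$$
If $\nu(z)>g$, then $\pi$ plays arm $i$ at $x[z]$, and (12) is an equality. If $\nu(z)\le g$, then (11) and (9) show that the left side equals $B(x[z])$, which is at most $\Psi(x[z])$.

Since $\pi$ is an index policy, Lemma IV.1 gives $0\le Y_i\le g\le\nu(x^i)$. Applying Lemma IV.3, Jensen's inequality, and (12) in turn, we obtain
$$\Psi(x)\le\mathbb E\big[A_{x^i}\psi^g(\cdot,Y_i)\big]\le A_{x^i}\big(\mathbb E\,\psi^g(\cdot,Y_i)\big)\le(T^\pi\Psi)(x).$$
By comparison, $J^\pi\ge\Psi\ge B$. Lemmas IV.2 and III.2 complete the proof. ■

*Remark:* In the terminology of [6], the suboptimality percentage of an index policy never exceeds 50. Subtracting the smallest reward $r_{\min}$ from all rewards lowers $J^\pi$, $V$, and $\nu$ by $r_{\min}$. The theorem thus also gives the regret bound $V-J^\pi\le(V-r_{\min})/2$.

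## V. Computation of a Threshold Index Policy

We obtain a stronger guarantee by comparing each index with a threshold chosen in advance. Fix the initial state $x_1$, and write $\phi_i(m)=\phi(x_1^i,m)$ and $u_i(m)=u(x_1^i,m)$.

*Definition V.1:* Given an ordering $(i_1,\dots,i_K)$ of the arms, let
$$m_0=0,\qquad m_k=\phi_{i_k}(m_{k-1}),\quad k=1,\dots,K.\tag{13}$$
Let $k(x)$ be the largest $k\ge2$ with $\nu(x^{i_k})>m_{k-1}$, and let $k(x)=1$ if there is none. The *threshold policy* of this ordering plays arm $i_{k(x)}$ in state $x$.

This policy goes through the arms in the order $i_K,\dots,i_1$. For $k\ge2$, it leaves arm $i_k$ for good once the index of that arm is at most $m_{k-1}$. It therefore switches at most $K-1$ times.

*Lemma V.1:* The threshold policy satisfies $J^\pi(x_1)=m_K$.

*Proof:* Relabel the arms so that $i_k=k$. Let $\mathcal S_k$ be the set of states $x$ with $x^j=x_1^j$ for all $j<k$ and $\nu(x^j)\le m_{j-1}$ for all $j>k$. On $\mathcal S=\bigcup_k\mathcal S_k$, put $W(x)=\phi(x^{k(x)},m_{k(x)-1})$. We first show by induction on $k$ that
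$$x\in\mathcal S_k\ \Longrightarrow\ x\in\mathcal S_{k(x)}\ \text{ and }\ W(x)=\phi(x^k,m_{k-1}).\tag{14}$$
This is clear if $k(x)=k$. Otherwise $k\ge2$ and $\nu(x^k)\le m_{k-1}$. Then $x\in\mathcal S_{k-1}$ and
$$\phi(x^k,m_{k-1})=m_{k-1}=\phi(x^{k-1},m_{k-2}),$$
so the induction hypothesis applies.

Now let $x\in\mathcal S$ and $k=k(x)$. Every successor $x[z]$, $z\in\mathcal X^k$, belongs to $\mathcal S_k$. Also $m_{k-1}\le\nu(x^k)$, including when $k=1$. By (14) and indexability,
$$(T^\pi W)(x)=A_{x^k}\phi(\cdot,m_{k-1})=\phi(x^k,m_{k-1})=W(x).$$
Thus $\mathcal S$ is closed under $\pi$, and $W=J^\pi$ on $\mathcal S$. Since $x_1\in\mathcal S_K$, (14) gives $J^\pi(x_1)=m_K$. ■

It remains to choose the ordering. We use independent uniform arrival times, a device from the $1-1/e$ prophet secretary inequalities of [14] and [15]. Here it is applied to the composition (13), which requires neither convexity of $\phi_i$ nor independence of the arms under the worst-case law.

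*Theorem V.1:* The average of $m_K$ over all $K!$ orderings is at least $(1-1/e)L(x_1)$. In particular, the best threshold policy satisfies
$$J^\pi(x_1)\ge(1-1/e)L(x_1)\ge(1-1/e)V(x_1).$$

*Proof:* Let $t_1,\dots,t_K$ be independent and uniform on $[0,1]$. Let $M(t)$ be obtained from $0$ by applying the maps $\phi_i$ with $t_i\le t$, in increasing order of $t_i$. Then $M(1)$ is the value $m_K$ of a uniformly random ordering.

Define $M^{-i}(t)$ in the same way, with arm $i$ omitted. Every $\phi_j$ is nondecreasing and $\phi_i(m)\ge m$. Hence $M^{-i}(t)\le M(t)$.

Almost surely, $M$ increases by $u_i(M^{-i}(t_i))$ at time $t_i$. The process $M^{-i}$ is independent of $t_i$, so
$$\bar M(t):=\mathbb EM(t)=\int_0^t\sum_{i\in\mathcal K}\mathbb E\,u_i(M^{-i}(s))\,ds.$$
Since each $u_i$ is nonincreasing, (6) gives, for almost every $t$,
$$\bar M'(t)\ge\mathbb E\sum_{i\in\mathcal K}u_i(M(t))\ge L(x_1)-\bar M(t).$$
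Multiplying by $e^t$ and integrating from $\bar M(0)=0$ yields $\bar M(1)\ge(1-1/e)L(x_1)$. Lemmas V.1 and III.2 give the remaining assertion. ■

**Algorithm 1:** Computing a Threshold Policy.

1. Draw $N$ independent uniformly random orderings.
2. For each ordering, compute (13) by solving $K$ single-arm problems (3).
3. Return the threshold policy of an ordering with the largest $m_K$.

The algorithm never uses the joint state space. The test $\nu(z)>m$ is equivalent to $\phi(z,m)>m$, so step 2 also supplies the stopping sets.

Since $m_K\le L(x_1)$ for every ordering, Theorem V.1 implies that a random ordering has $m_K\ge(1-1/e-\varepsilon)L(x_1)$ with probability at least $\varepsilon$, for $0<\varepsilon<1-1/e$. Algorithm 1 therefore attains this value with probability at least $1-e^{-\varepsilon N}$. The returned policy is deterministic, and its value is known from Lemma V.1.

*Remark:* Sections III–V use (A4) only through $\sigma_z(0)=0$. Their results therefore extend to normalized convex risk measures, with $J^\pi$ and $V$ defined as the fixed points of $T^\pi$ and $T$.

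## VI. Worst-Case Instances

In this section, we examine how far the guarantees could be improved. Fix either (1) with $\kappa>0$ or (2) with $\lambda<1$, and use it in every state. A reward that equals one with probability $p$, and zero otherwise, has risk-adjusted value
$$h(p)=p-\kappa p(1-p)\qquad\text{or}\qquad h(p)=\lambda p+(1-\lambda)\frac{(p-\alpha)_+}{1-\alpha},$$
respectively. In both cases, $h$ is continuous, $h(0)=0$, $h(1)=1$, $h(p)\le p$, and $h(1/2)<1/2$.

Suppose that $z$ moves to $z'$ with probability $p$ and to $z''$ otherwise, and let $q=h(p)$. By (A3), (A4), and $h(p)\le1-h(1-p)$,
$$\sigma_z(v)\le q\,v(z')+(1-q)\,v(z''),\quad\text{with equality if }v(z')\ge v(z'').\tag{15}$$
We call this transition a *$q$-branch* to $(z',z'')$. Every $q\in[0,1]$ can be realized. For a *fair branch*, meaning $p=1/2$, inequality (15) holds with either successor in the role of $z'$.

The next construction, which we call a *selector*, makes the risk measure nearly select the worst of several outcomes.

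*Lemma VI.1:* Let $(y_j,c_j)$, $j=1,\dots,2^d$, be nonnegative pairs with $y_j+c_j\le1$, where $d\ge1$, and let $\varepsilon>0$. There is an integer $\ell$ such that, for every $\beta$, some arm with initial state $s$ has the following properties. On each path, for some $j$, the first $\ell-1$ plays pay zero, the next pays $y_j/(1-\beta)$, and the arm is then absorbed in a state with reward $c_j$. Moreover, for all $m\ge0$,
$$u(s,m)\le\sigma_s(u(\cdot,m))\le\min_j\{y_j+(c_j-m)_+\}+\varepsilon,\tag{16}$$
$$\phi(s,m)\ge\beta^\ell\min_j\{y_j+\max\{c_j,m\}\}.\tag{17}$$

*Proof:* Take a binary tree of fair branches with root $s$, zero rewards, and depth $dn$, where $n$ is odd. Divide each path into $d$ blocks of $n$ branches. The majority outcomes of the blocks form a binary code for a label $j$. A leaf with label $j$ pays $y_j/(1-\beta)$ and leads to an absorbing state with reward $c_j$. Put $\ell=dn+1$.

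At such a leaf, $\phi=\max\{m,\ y_j+\beta\max\{c_j,m\}\}$. Since $\sigma_z(v)$ is at least the minimum of $v$ over the successors of $z$, (17) follows. The surplus at the leaf is at most $y_j+(c_j-m)_+\le1$.

At every internal node, (4) gives $u(z,m)\le\sigma_z(u(\cdot,m))$. Fix a label $j$. At each node, apply (15) with weight $1-h(1/2)>1/2$ on the outcome that agrees with the code of $j$. This bounds $\sigma_s(u(\cdot,m))$ by an average of the surpluses at the leaves. By the law of large numbers, the leaves labeled $j$ have total weight at least $1-\varepsilon$ when $n$ is large, independently of $\beta$, $m$, and $j$. This proves (16). ■

We also need the following known limit [17], [18]. Let $I_1,I_2,\dots$ be independent Bernoulli variables with $\mathbb P(I_k=1)=1/k$. Then $S_K=K^{-1}\sum_{k\le K}kI_k$ converges in distribution to the Dickman law on $[0,\infty)$, whose density equals $e^{-\gamma}$ on $[0,1]$. Consequently,
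$$\lim_{K\to\infty}\mathbb E\min\{1,S_K\}=1-\int_0^1(1-t)e^{-\gamma}dt=1-\frac{e^{-\gamma}}2.\tag{18}$$

*Theorem VI.1:* For the fixed risk measure and every $\delta>0$, each of the following holds in some instance with $V(x_1)>0$:

a) $V(x_1)\le(1-1/e+\delta)L(x_1)$;

b) every threshold policy satisfies $J^\pi(x_1)\le(1-1/e+\delta)V(x_1)$;

c) every index policy satisfies $J^\pi(x_1)\le(1-e^{-\gamma}/2+\delta)V(x_1)$.

*Proof:* a) Let each arm start in a zero-reward state with a $(1/K)$-branch to absorbing states with rewards $1$ and $0$. Assign to these three states the weights $w=1/K$, $1$, and $0$, respectively. By (15), the function $W(x)=1-\prod_i(1-w(x^i))$ satisfies $TW\le W$. Hence
$$V(x_1)\le1-(1-1/K)^K.$$
For $m\in[0,1]$, the equality case of (15) gives $\phi_i(m)\ge\beta(m+(1-m)/K)$. Thus $u_i(m)\ge(1-m)/K-(1-\beta)$, and so $L(x_1)\ge1-K(1-\beta)$. Choose $K$ large and then $\beta$ close to one.

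b) Let each arm be a selector with the pairs $((1-c)/K,\,c)$ for $c\in\{0,2^{-d},\dots,1-2^{-d}\}$. Using the largest such $c\le m$ in (16), we obtain
$$\phi_i(m)\le F(m)+2^{-d}+\varepsilon,\qquad F(m):=m+(1-m)_+/K.$$
The map $F$ is nondecreasing and $1$-Lipschitz. Hence every ordering has
$$m_K\le1-(1-1/K)^K+K(2^{-d}+\varepsilon).$$

Consider instead the policy that plays every arm until absorption and then stays with the best absorbing state. If arm $i$ is absorbed with reward $c^i$, the normalized discounted reward of the path is at least
$$\beta^{K\ell}\Big(\sum_i\frac{1-c^i}K+\max_ic^i\Big)\ge\beta^{K\ell}.$$
This holds on every path, so $V(x_1)\ge\beta^{K\ell}$. Choose $K$ large, then $d$ large and $\varepsilon$ small, and finally $\beta$ close to one. Lemma V.1 gives the claim.

c) Let arm $k$ start in a state $o_k$ with reward $2\varepsilon/(1-\beta)$. From $o_k$, there is a $(1/k)$-branch to $(s_k,z_k)$. The state $z_k$ is absorbing with reward zero, and $s_k$ is the root of a selector with the pairs $(k/K,0)$ and $(0,1)$. All selectors have the same $\ell$. Take $\beta$ large enough that $m^*:=2\varepsilon/(1-\beta)\ge1$.

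By (16), $D(s_k,m^*)\le\varepsilon-2\varepsilon<0$. Hence $\nu(s_k)<m^*\le\nu(o_j)$ for all $j$ and $k$. Also $\nu(z_k)=0$. Every index policy therefore spends its first $K$ steps on the states $o_1,\dots,o_K$.

Let $I$ be the set of arms that are then at their selector roots. Taking $m=0$ and $m=1$ in (5), and using (16) and Lemma III.2, we see that the value from that point is at most
$$\min\Big\{\sum_{k\in I}\frac kK,\ 1\Big\}+K\varepsilon.$$
Applying (15) backward through the first $K$ steps gives
$$J^\pi(x_1)\le\mathbb E\min\{1,S_K\}+3K\varepsilon.\tag{19}$$

To bound $V$ from below, let $m=1-k/K$. Then (17) gives $\phi(s_k,m)\ge\beta^\ell$. Since $\phi(s_k,m)\ge m=\phi(z_k,m)$, the equality case of (15) yields
$$\phi_k(m)\ge\beta^{\ell+1}\Big(m+\frac{1-m}k\Big)\ge m+\frac1K-(1-\beta^{\ell+1}).$$
Use the ordering $(K,K-1,\dots,1)$ in (13). Each $\phi_k$ is nondecreasing and $1$-Lipschitz, so induction gives $m_j\ge j/K-j(1-\beta^{\ell+1})$. By Lemma V.1,
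$$V(x_1)\ge1-K(1-\beta^{\ell+1}).\tag{20}$$
Choose $K$ large, then $\varepsilon$ small, and finally $\beta$ close to one. The claim follows from (18)–(20). ■

Parts a) and b) show that both comparisons in Theorem V.1 are sharp. In particular, no policy of any kind can guarantee more than $1-1/e$ of the Lagrangian bound.

Finally, we explain why Theorem IV.1 is stated for the retirement index. Let $\varrho$ denote the nested discounted risk of a cost sequence, as in Section II. The RAI of [6, Def. IV.1] is
$$\mathrm{RAI}(z_1)=\sup_{\tau\ge2}\frac{\varrho(-r(z_1),\dots,-r(z_{\tau-1}),0,0,\dots)}{\varrho(-1,\dots,-1,0,0,\dots)},\tag{21}$$
where $\tau$ is a stopping time and the denominator contains $\tau-1$ entries equal to $-1$.

*Proposition VI.1:* Under (2) with $\lambda=0$ and $\alpha\ge1/2$, the policy that plays an arm of highest RAI can earn an arbitrarily small fraction of $V(x_1)$. This holds even with two arms, one of which has a single state.

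*Proof:* For these parameters, $\sigma_z$ at a fair branch is the minimum over the two successors. Let $H=1/(1-\beta)$. The first arm has states $s_1,\dots,s_n$ with reward $1$, a state $b$ with reward $H$, and an absorbing state with reward $0$. It starts at $s_1$. For $j<n$, the state $s_j$ has a fair branch to $s_{j+1}$ and $b$. The state $s_n$ leads to $b$, and $b$ leads to absorption. The second arm always pays $H/2$, which is also its RAI.

Let $\tau$ be the absorption time. From any $s_j$, every path has total discounted reward $H$, and the shortest path consists of two plays. Thus
$$\mathrm{RAI}(s_j)\ge\frac H{1+\beta}>\frac H2.$$
Also $\mathrm{RAI}(b)\ge H$. The RAI policy therefore plays the first arm until absorption. Its longest path gives $J^\pi(x_1)\le1+\beta^{n+1}H/2$, whereas $V(x_1)\ge H/2$. The ratio is at most $2(1-\beta)+\beta^{n+1}$, which can be made arbitrarily small. ■

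*Remark:* The derivation of (21) in the proof of [6, Th. IV.1] identifies
$$\varrho(-1,-1,\dots)-\varrho(0,\dots,0,-1,-1,\dots)$$
with the denominator of (21). This is valid for expectations and for deterministic $\tau$, but not in general. In the example above, starting from $s_1$, the two quantities are $-(1-\beta^{n+1})H$ and $-(1+\beta)$. None of our proofs uses that theorem.

## VII. Conclusion

We show that indexability of risk-averse arms comes with a guarantee for the whole bandit problem. Under all dynamic coherent risk measures of the Markov form considered here, the retirement index policy earns at least half of the optimal risk-adjusted reward. One threshold per arm raises this fraction to $1-1/e$, which is exact for threshold policies and for the Lagrangian relaxation.

We have not determined the exact worst-case ratio of the highest-index policy. For mean-semideviation and mean-AVaR with positive risk-aversion, it lies between $1/2$ and $1-e^{-\gamma}/2$. Closing this gap is one direction for future research. Another is to find an ordering that attains the bound of Theorem V.1 by an efficient deterministic method.
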